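\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\1}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\GN}[1]{\mathcal{N}_{#1}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\diag}{\operatorname{diag}}

\title{Diagonal Graph Normalization: The Fractional Aharoni--Zerbib
Conjecture and a Sharp Local Brooks Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph Normalization (GN) divides the mass of each vertex by the mass of its
closed neighborhood. We show that tuning the weight a vertex gives to itself
turns GN into a tool for proving sharp packing bounds. Our main result settles
the fractional form of Aharoni and Zerbib's generalization of Tuza's
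conjecture: every $k$-uniform hypergraph satisfies
$\tau^{*(k-1)}\le\frac{k+1}{2}\nu^{(k-1)}$. The constant is optimal for every
$k$, and improves on a previous bound of about $3k/4$. The same argument gives
the ratio $(\frac12+o(1))\binom km$ for packings of $m$-sets whenever
$2\le m<k$, which is asymptotically optimal for $m=2$. These bounds hold with
arbitrary edge weights. In the opposite regime, where a vertex discounts its
own mass, we prove the conjecture of Kelly and Postle that for $\eps>1/4$ and
large minimum degree, cliques are the only obstruction to the local demands
$1/(d(v)+\eps)$. We also disprove their conjectured list of obstructions for
$\eps<2/9$.
\end{abstract}

\section{Introduction}

Tuza's conjecture \cite{tuza} states that the triangles of a graph can be
covered by $2\nu$ edges, where $\nu$ is the maximum number of edge-disjoint
triangles. Aharoni and Zerbib \cite{az} placed it in a wider family of packing
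problems. An \emph{$m$-matching} of a $k$-uniform hypergraph $H$ is a set of
edges, no two of which share $m$ vertices. An \emph{$m$-cover} is a family of
$m$-sets such that every edge contains one of them. We write $\nu^{(m)}$ and
$\tau^{(m)}$ for the optimal sizes, and $\tau^{*(m)}$ for the common value of
the two Linear Programming (LP) relaxations. Aharoni and Zerbib conjectured
that
\[
\tau^{(k-1)}(H)\le\Big\lceil\frac{k+1}{2}\Big\rceil\,\nu^{(k-1)}(H),
\]
and more generally that the worst ratio $\tau^{(m)}/\nu^{(m)}$ already occurs
when $\nu^{(m)}=1$.

For triangles, Krivelevich \cite{kriv} proved both fractional relaxations,
$\tau\le2\tau^*$ and $\tau^*\le2\nu$. For $m=k-1$ and general $k$, Guruswami
and Sandeep \cite{gs} obtained the first one asymptotically. The second one,
which asks for the integrality gap of the packing LP, has to our knowledge
remained open. The best general bound that we know of is due to Basit,
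McGinnis, Simmons, Sinnwell and Zerbib \cite{basit}, who lowered the ratio
$\tau^{*(k-1)}/\nu^{(k-1)}$ from $k-1$ to $\frac34k-O(1)$. For arbitrary $m$,
F\"uredi's theorem \cite{furedi} gives a ratio of about $\binom km-1$.

An $m$-matching is an independent set of a conflict graph, so it is natural to
look for a graph-theoretic proof. The difficulty lies in the cliques. Chan and
Lau \cite{cl} showed that the gap of the matching LP for sets of size $N$ is
at most $(N+1)/2$ once all clique constraints are added. Here, however, an LP
solution may put mass $(k+1)/2$ on a single clique. The fractional version of
Reed's bound \cite[Ch.~21]{mr} averages neighborhood mass and clique mass, and
so it again stops near $3k/4$.

In this paper, we close the gap by means of Graph Normalization (GN), a
dynamical system that Guigues \cite{gn} proposed for rounding relaxed
independent set problems. His regularized map is
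\[
x_v\mapsto \frac{x_v}{x_v+\gamma\sum_{u\in N(v)}x_u}.
\]
His key observation is that it lowers a quadratic energy of Motzkin--Straus
type \cite{ms} while raising the total mass. We let $\gamma<1$ depend on the
vertex, and we \emph{compute this regularization by a second GN step}, applied
to the overlaps between edges. The first normalization shows that a large
$m$-matching exists. The second shows that heavy cliques pay for themselves
through their overlaps. Section~\ref{sec:light} then turns to $\gamma>1$, where
asking whether a rescaled GN step can be rounded leads to conjectures of Kelly
and Postle \cite{kp,kp2}.

\section{Diagonal Graph Normalization: Definition and Basic Properties}

Let $G=(V,E)$ be a finite simple graph with adjacency matrix $A$, degrees
$d(v)$, closed neighborhoods $N[v]$ and independence number $\alpha(G)$. We
write $x(S)=\sum_{v\in S}x_v$, and $\oslash$ for componentwise division. The
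\emph{mass} of $x\ge0$ is $\1^Tx$. A vector is \emph{realizable} if it is the
vector of marginals of a random independent set. By deleting vertices at
random, which we call \emph{thinning}, every smaller non-negative vector is
then realizable too. A vector $a\ge0$ is \emph{clique-feasible} if $a(K)\le1$
for every clique $K$.

\begin{definition}
Let $B$ be a symmetric non-negative matrix with positive diagonal. Its
\textbf{normalization map} and its \textbf{energy} are
\[
\GN{B}(x):=x\oslash Bx\quad(x>0),\qquad
\mathcal{E}_B(z):=\tfrac12z^TBz-\1^Tz\quad(z\ge0).
\]
\end{definition}

For $B=A+\gamma^{-1}I$, this map is $\gamma$ times the regularized map above.
The next lemma is the part of the theory of \cite{gn} that we need. It rests
on the majorization of Lee and Seung \cite{ls}. We do not use any convergence
result for the dynamics.

\begin{lemma}[Mass Growth]\label{lem:mass}
Let $x>0$ and $z=\GN{B}(x)$. Then $z^TBz\le\1^Tz$. Consequently, there is a
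$z^*\ge0$ with $\1^Tz^*\ge\1^Tz$ and $(Bz^*)_v=1$ for all $v\in\supp(z^*)$.
\end{lemma}

\begin{proof}
From $2z_uz_v\le z_u^2x_v/x_u+z_v^2x_u/x_v$ we get
$z^TBz\le\sum_uz_u^2(Bx)_u/x_u=\1^Tz$. The energy is coercive on the
non-negative orthant, so it has a minimizer $z^*$ there, and $Bz^*=\1$ on
$\supp(z^*)$. Hence
$-\frac12\1^Tz^*=\mathcal{E}_B(z^*)\le\mathcal{E}_B(z)\le-\frac12\1^Tz$.
\end{proof}

\section{Heavy Diagonals and Binarization}

A heavier diagonal makes the normalized mass smaller. In return, binarization
can gain a factor of two. We prove in Appendix~\ref{app:bin}:

\begin{theorem}[Binarization with a Factor Two]\label{thm:bin}
Let $a>0$ be clique-feasible, let $B=A+I+\diag(a)^{-1}$, and let $x>0$. Then:
\begin{itemize}
\item \emph{Mass:} $\alpha(G)\ge2\cdot\1^T\GN{B}(x)$.
\item \emph{Marginals:} if $Bx\le\Lambda\1$, then $2x/\Lambda$ is realizable.
\end{itemize}
\end{theorem}

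The regularization is here $\gamma_v=a_v/(1+a_v)<1$. For $x=\1$ and constant
$a=1/\omega(G)$, we recover Fajtlowicz's bound \cite{faj} and the fractional
Reed bound \cite[Ch.~21]{mr}, whose exchange argument and coloring process we
borrow. Edwards and King \cite{ek} refined the latter by local averaging. We
also recall a Motzkin--Straus inequality with local clique numbers in recent
work of Abiad, Kumar and Pragada. We use Theorem~\ref{thm:bin} as a tool and
claim no priority for it. What matters below is the freedom to choose $a$.

\section{Normalizing the Overlaps of a Hypergraph}

Let $H$ be $k$-uniform and $N:=\binom km$. A \emph{fractional $m$-matching} is
a vector $x\ge0$ on the edges with $\sum_{e\supseteq T}x_e\le1$ for every
$m$-set $T$. By LP duality, the largest mass of such a vector is
$\tau^{*(m)}(H)$. We fix such an $x$ and discard the edges with $x_e=0$.

The \emph{conflict graph} $G$ joins distinct edges $e,f$ when
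$|e\cap f|\ge m$. The \emph{overlap matrix} $\Omega$ has entries
\[
\Omega_{ef}:=\binom{|e\cap f|}{m}-1\quad\text{if }|e\cap f|\ge m,
\qquad \Omega_{ef}:=0\quad\text{otherwise},
\]
diagonal included. Summing the constraints of the $N$ $m$-subsets of an edge
gives
\begin{equation}\label{eqn:budget}
(A+I+\Omega)\,x\le N\1 .
\end{equation}
An edge with large overlaps thus has a light neighborhood, and it can afford a
heavy diagonal. The next theorem shows that every heavy clique has large
overlaps (proof in Appendix~\ref{app:ms}).

\begin{theorem}[Motzkin--Straus Inequality for Overlaps]\label{thm:ms}
Let $C=1$ if $m=k-1\ge1$. For $2\le m\le k-2$, let
\[
C=\tfrac52(k-1)\ \text{ if }m=2,\qquad
C=210\ \text{ if }m\in\{3,4\},\qquad
C=4\ \text{ if }m\ge5 .
\]
Let $R:=\Omega+C\diag(x)^{-1}$. Then $p^TRp\ge1$ for every probability vector
$p$ supported on a clique of $G$.
\end{theorem}

Composing the two normalizations gives our main result.

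\begin{theorem}[Fractional Aharoni--Zerbib]\label{thm:main}
With $m$ and $C$ as above, every fractional $m$-matching $x$ admits a random
$m$-matching that contains each edge $e$ with probability $2x_e/(N+C)$. Hence
$\tau^{*(m)}(H)\le\frac{N+C}{2}\nu^{(m)}(H)$. In particular, for every $k\ge2$
and every $k$-uniform hypergraph $H$,
\[
\tau^{*(k-1)}(H)\le\frac{k+1}{2}\,\nu^{(k-1)}(H).
\]
\end{theorem}

\begin{proof}
Let $a:=\GN{R}(x)$, that is, $a_e=x_e/(C+(\Omega x)_e)$. Given a clique $K$,
let $z$ be the result of the same normalization after restricting $R$ and $x$
to $K$. Restriction lowers the denominators, so $a\le z$ on $K$. By
Theorem~\ref{thm:ms} and Lemma~\ref{lem:mass},
\[
(\1^Tz)^2\le z^TRz\le\1^Tz .
\]
Thus $a(K)\le\1^Tz\le1$, and $a$ is clique-feasible. For
$B=A+I+\diag(a)^{-1}$, inequality \eqref{eqn:budget} gives
\[
Bx=(A+I)x+\Omega x+C\1\le(N+C)\1 .
\]
The first item of Theorem~\ref{thm:bin} now gives
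$\nu^{(m)}\ge2\cdot\1^Tx/(N+C)$, and the second gives the random $m$-matching.
\end{proof}

By taking expectations, the same ratio holds for any non-negative weights on
the edges.

\textbf{Optimality for $m=k-1$.}
The $k$-subsets of a $(k+1)$-set have $\nu^{(k-1)}=1$, and $x=\frac12\1$ is a
fractional $(k-1)$-matching of mass $(k+1)/2$.

\textbf{Optimality for $m=2$.}
Take two disjoint projective planes of order $q$, each with $n=q^2+q+1$ lines.
As edges, take the $n^2$ unions of one line from each plane. Any two edges
share two vertices, and each pair of vertices lies in at most $(q+1)^2$ edges.
So $\nu^{(2)}=1$ and $\tau^{*(2)}\ge n^2/(q+1)^2\ge q^2$. Choosing the largest
prime $q$ with $2q+2\le k$, and padding each edge with private vertices, gives
the ratio $(\frac14-o(1))k^2$.

The worst fractional ratio therefore occurs at $\nu^{(m)}=1$, exactly for
$m=k-1$ and asymptotically for $m=2$. Table~\ref{tab} summarizes the bounds.

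\begin{table}[ht]
\centering
\caption{Upper bounds on $\tau^{*(m)}/\nu^{(m)}$ for $k$-uniform hypergraphs.}
\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
\textbf{Case} & \textbf{Earlier bound} & \textbf{Theorem~\ref{thm:main}} &
\textbf{Optimal}\\ \hline
$m=k-1$ & $\frac34k-O(1)$ \cite{basit} & $\frac{k+1}{2}$ & for every $k$\\
$m=2$ & $(\frac12-o(1))k^2$ \cite{furedi} & $\frac{(k-1)(k+5)}{4}$ &
asymptotically\\
$3\le m\le k-2$ & $\binom km-1+o(1)$ \cite{furedi} & $\frac12\binom km+O(1)$ &
not claimed\\ \hline
\end{tabular}
\end{table}

\section{Light Diagonals: A Phase Transition at $\gamma=4$}\label{sec:light}

For $\gamma=1/\eps$, one normalization of the uniform vector gives
$\GN{A+\eps I}(\1)_v=1/(d(v)+\eps)$. At $\gamma=1$ this vector is always
realizable, which is the Caro--Wei theorem. For $\gamma>1$ it can overload a
clique. Kelly and Postle \cite{kp} proved that nothing else goes wrong up to
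$\gamma=2$. They conjectured that for large minimum degree this persists for
all $\gamma<4$ \cite[Conjecture~4.4]{kp}, and showed that blowups of the
$5$-cycle rule out $\gamma=4$; see also \cite{kp2}. We prove their conjecture
in Appendix~\ref{app:brooks}.

\begin{theorem}[Local Brooks Threshold]\label{thm:brooks}
For every $\eps>1/4$ there is a $\delta$ such that, in every graph of minimum
degree at least $\delta$, every clique-feasible vector $\phi$ with
$\phi(v)\le1/(d(v)+\eps)$ for all $v$ is realizable.
\end{theorem}

GN plays a more elementary role here. After deleting a clique we normalize
again at $\gamma=1$. This never overloads a clique, and the mass gained pays
for the reduction. The use of a largest clique of minimum-degree vertices, of
Hall's theorem, and of surplus marginals that are trimmed afterwards all come
from \cite{kp}. Identifying or joining two vertices is classical in proofs of
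Brooks' theorem. The constant $1/4$ comes from repairing the cliques that an
identification overloads.

For smaller $\eps$, Kelly and Postle conjectured that the only further
obstructions are blowups of odd cycles $C_{2j+1}$ of mass more than $j$, and a
wheel on six vertices. This is not the case (Appendix~\ref{app:counter}).

\begin{proposition}\label{prop:counter}
For $0\le\eps<2/9$ there are graphs of arbitrarily large minimum degree with a
non-realizable vector $0\le\phi\le1/(d+\eps)$ such that
$\phi(S)\le\alpha(G[S])$ for every vertex set $S$. Hence Conjectures~1.5, 4.5
and 4.6 of \cite{kp} are false.
\end{proposition}

\section{Conclusion}

We have used the diagonal of Graph Normalization as a free parameter in
extremal problems. A heavy diagonal, itself obtained by normalizing overlaps,
determines the integrality gap in the Aharoni--Zerbib problem for every $k$. A
light diagonal locates the threshold of the local Brooks theorem at $\gamma=4$.
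Our arguments do not address the integral conjectures of Tuza and of Aharoni
and Zerbib. They also leave open the optimal ratio for $3\le m\le k-2$, and the
list of obstructions for $2/9\le\eps\le1/4$.

\appendix

\section{Proof of Theorem~\ref{thm:bin} (Binarization with a Factor Two)}
\label{app:bin}

\begin{lemma}\label{lem:exchange}
For every $z\ge0$ there is an independent set $S\subseteq\supp(z)$ with
$\1_S^TBz\ge2\cdot\1^Tz$.
\end{lemma}

\begin{proof}
Among the independent subsets of $\supp(z)$ of maximum size, let $S$ maximize
$\sum_{v\in S}z_v/a_v$. For $v\in S$, let $K_v$ be the set of $u\in\supp(z)$
with $N[u]\cap S=\{v\}$. This set contains $v$. It is a clique, since two
non-adjacent members could replace $v$ in $S$. Any single $u\in K_v$ can
replace $v$, so $z_u/a_u\le z_v/a_v$. Therefore
$z(K_v)\le a(K_v)z_v/a_v\le z_v/a_v$.

Every vertex $u\in\supp(z)$ outside the sets $K_v$ has $|N[u]\cap S|\ge2$. So
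\[
\1_S^TBz=\sum_uz_u\,|N[u]\cap S|+\sum_{v\in S}\frac{z_v}{a_v}
\ge2\cdot\1^Tz+\sum_{v\in S}\Big(\frac{z_v}{a_v}-z(K_v)\Big)\ge2\cdot\1^Tz .
\qedhere
\]
\end{proof}

\textbf{Mass.}
Apply Lemma~\ref{lem:exchange} to the vector $z^*$ of Lemma~\ref{lem:mass}.
This gives $|S|=\1_S^TBz^*\ge2\cdot\1^Tz^*\ge2\cdot\1^T\GN{B}(x)$.

\textbf{Marginals.}
By Lemma~\ref{lem:exchange} and the minimax theorem, every non-empty
$U\subseteq V$ supports a realizable vector $p^U$ with $(Bp^U)_v\ge2$ for all
$v\in U$. Start from $c=0$. While $U=\{v:c_v<x_v\}$ is non-empty, move $c$ with
velocity $p^U$. The set $U$ only shrinks and $p^U\ne0$, so $c$ reaches $x$ at a
finite time $t$. The vector $x/t$ is a convex combination of the $p^U$, hence
realizable. Some vertex $v$ stays in $U$ until time $t$, and so
$2t\le(Bx)_v\le\Lambda$. Thus $2x/\Lambda\le x/t$ is realizable. \qed

\section{Proof of Theorem~\ref{thm:ms} (Motzkin--Straus for Overlaps)}
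\label{app:ms}

Let $K$ be a clique of the conflict graph.

\textbf{The case $m=k-1$.}
Here $\Omega=(k-1)I$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eqn:cs}
p^TRp=(k-1)\sum_ep_e^2+\sum_e\frac{p_e^2}{x_e}
\ge\frac{k-1}{|K|}+\frac1{x(K)} .
\end{equation}
If all edges of $K$ contain a common $(k-1)$-set, then $x(K)\le1$ and we are
done. Otherwise, take distinct $e,f\in K$, and put $T=e\cap f$ and $W=e\cup f$.
An edge $g\in K$ that misses a vertex of $T$ must contain all other vertices of
$e$ and of $f$, so $g\subset W$. By assumption such a $g$ exists. An edge
$T\cup\{u\}$ with $u\notin W$ would share only $k-2$ vertices with $g$. So all
edges of $K$ lie in $W$, and $|K|\le k+1$. Any two edges of $K$ have total
$x$-value at most $1$, so $x(K)\le|K|/2$. Now \eqref{eqn:cs} gives
$p^TRp\ge(k+1)/|K|\ge1$.

\textbf{The other cases: conditions at a minimizer.}
Let $p$ minimize $p^TRp$ over the probability vectors on $K$, and suppose that
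$p^TRp<1$. Let $q_v$ and $q_T$ be the probabilities that an edge drawn from $p$
contains the vertex $v$ and the $m$-set $T$, respectively. For $e,f\in K$,
write $i=|e\cap f|-m\ge0$. Vandermonde's identity gives
\begin{equation}\label{eqn:vdm}
\Omega_{ef}=\sum_{t\ge1}\binom mt\binom it\ge mi+\binom m2\binom i2 .
\end{equation}
For $f\in\supp(p)$, first-order optimality gives
$(\Omega p)_f\le(Rp)_f=p^TRp<1$. Therefore
\begin{equation}\label{eqn:loads}
\sum_{T\subseteq f}q_T=1+(\Omega p)_f<2,\qquad
\sum_{v\in f}q_v\le m+\frac{(\Omega p)_f}{m}<m+\frac1m .
\end{equation}

\textbf{A second moment.}
Draw $e,f$ independently from $p$. Let $X_v$ and $Y_v$ indicate $v\in e$ and
$v\in f$, and put $Z=\sum_v(X_v-q_v)(Y_v-q_v)$. Then $i-Z$ is a function of $e$
plus a function of $f$, and $Z$ is orthogonal to all such functions. So
\begin{equation}\label{eqn:moment}
\E i^2\ge\E Z^2=\sum_{u,v}\operatorname{Cov}(X_u,X_v)^2
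\ge\sum_vq_v^2(1-q_v)^2=\E\sum_{v\in e\cap f}(1-q_v)^2 .
\end{equation}

\textbf{Reduction to three inequalities.}
We will choose $\kappa>0$ and numbers $c_T\ge0$ such that, for all
$e,f\in\supp(p)$ and all $m$-sets $T$,
\begin{equation}\label{eqn:three}
\Omega_{ef}\ge\kappa i^2,\qquad
\kappa\sum_{v\in T}(1-q_v)^2\ge1-c_T,\qquad
\sum_{T\subseteq f}c_T\le C .
\end{equation}
To see that this suffices, select an $m$-subset of $e\cap f$ for each pair
$e,f$. A given $T$ is selected with probability at most $q_T^2$. So
\eqref{eqn:moment} gives
\[
p^T\Omega p\ge\kappa\,\E i^2\ge1-\sum_Tc_Tq_T^2 .
\]
Since $\sum_{f\supseteq T}x_f\le1$, the Cauchy--Schwarz inequality gives
$q_T^2\le\sum_{f\supseteq T}p_f^2/x_f$. Hence
$\sum_Tc_Tq_T^2\le C\sum_fp_f^2/x_f$. Thus $p^TRp\ge1$, a contradiction.

\textbf{Choice of the coefficients.}
In each case, the last inequality of \eqref{eqn:three} comes from
\eqref{eqn:loads}.
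\begin{itemize}
\item For $m=2$, take $\kappa=\frac12$ and $c_{\{u,v\}}=q_u+q_v$. We have
$\Omega_{ef}=(i^2+3i)/2$ and $(1-q)^2\ge1-2q$. Also
$\sum_{T\subseteq f}c_T=(k-1)\sum_{v\in f}q_v<\frac52(k-1)$.
\item For $m\ge5$, take $\kappa=m$ and $c_T=2q_T$. Since $\binom m2\ge2m$,
\eqref{eqn:vdm} gives $\Omega_{ef}\ge mi^2$. By the Cauchy--Schwarz inequality
and the union bound,
\[
m\sum_{v\in T}(1-q_v)^2\ge\Big(\sum_{v\in T}(1-q_v)\Big)^2
\ge(1-q_T)^2\ge1-c_T .
\]
Also $\sum_{T\subseteq f}c_T<4$.
\item For $m\in\{3,4\}$, take $\kappa=m-1$. If $m=3$, then
$\Omega_{ef}=(i^3+6i^2+11i)/6\ge2i^2$. If $m=4$, then \eqref{eqn:vdm} gives
$\Omega_{ef}\ge3i^2$. Call $v$ \emph{frequent} if $q_v>2/7$ (for $m=3$) or
$q_v>2/5$ (for $m=4$). Every other vertex has $\kappa(1-q_v)^2\ge1$. Let
$c_T=1$ if all vertices of $T$ are frequent, and $c_T=0$ otherwise. An edge of
$\supp(p)$ has at most $11$ frequent vertices if $m=3$, and at most $10$ if
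$m=4$. Finally, $\binom{11}3=165$ and $\binom{10}4=210$. \qed
\end{itemize}

\section{Proof of Theorem~\ref{thm:brooks} (Local Brooks Threshold)}
\label{app:brooks}

We may assume $1/4<\eps<1$. Implied constants do not depend on $\delta$, and
$o(1)$ refers to $\delta\to\infty$. Let $h(d)=d+1$ for $d<\delta$ and
$h(d)=d+\eps$ otherwise. Call $\phi$ \emph{admissible} if it is
clique-feasible and $\phi(v)\le1/h(d(v))$ for all $v$. We show that for large
$\delta$, every admissible vector on every graph is realizable.

Let $(G,\phi)$ be a counterexample with the fewest vertices. Every vertex has
\[
\mu_v:=\phi(N[v])-1>0,
\]
since otherwise a realization on $G-v$ extends to $v$. So no closed
neighborhood is a clique, and
\begin{equation}\label{eqn:nonsimp}
d(v)\ge|K|\quad\text{for every clique $K$ and every }v\in K .
\end{equation}
We may therefore raise $\phi$ to $1/h(d)$. Let $D$ be the minimum degree. At a
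vertex of degree $D$ we have $1<\phi(N[v])\le(D+1)/h(D)$. Thus $D\ge\delta$ and
$\phi=1/(d+\eps)$.

\textbf{Step 1: Renormalization.}
Let $L$ be a non-empty vertex set, and let $d'$ denote degrees in $G-L$. The
vector $\max\{\phi,1/(d'+1)\}$ is at most $1/h(d')$. By \eqref{eqn:nonsimp},
its entries on any clique $K$ are at most $1/|K|$. It is thus admissible on
$G-L$, hence realizable.

\textbf{Step 2: Merging two vertices.}
\emph{Let $y,z\notin L$ be non-adjacent, both with $d'+1\le\frac34d$. Put
$r=|(N(y)\cup N(z))\setminus L|$ and $w=1/(r+1)$. Then $\phi$ has a realization
$J$ on $G-L$ with $\Pr(y,z\in J)\ge\min\{w/4,\phi(y),\phi(z)\}$.}

Form $G'$ from $G-L$ by identifying $y$ and $z$ into one vertex $*$ of value
$w$. The degree bounds hold in $G'$. The maximal cliques of mass more than $1$
have the form $Q_i\cup\{*\}$, where $Q_i$ is a clique of $G$. Put
$s_i=1-\phi(Q_i)$, so that the overload is $o_i=w-s_i>0$. Let
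$S_i\subseteq Q_i$ consist of the vertices whose closed neighborhood in $G'$ is
$Q_i\cup\{*\}$. The sets $S_i$ are disjoint, with no edges between them.

Write $n=|Q_i|\le r$ and $t=|S_i|$. Vertices of $Q_i\setminus S_i$ have degree
at least $n+1$, and $w\le1/(n+1)$. So $(Q_i\setminus S_i)\cup\{*\}$ has mass at
most $1$, which means $o_i\le\phi(S_i)$. Moreover, by \eqref{eqn:nonsimp},
\[
s_i\ge1-\frac{t}{n+1/4}-\frac{n-t}{n+1}
\ge\max\Big\{\frac w4,\ w\Big(1-\frac tr\Big)\Big\}.
\]
It is enough to check the second inequality at $t=0$ and $t=n$. There the
middle expression equals $1/(n+1)$ and $1/(4n+1)$, and we use
$4n(r-n)\le r^2$. Hence $o_i\le3s_i$ and $\sum_io_i\le w\sum_i|S_i|/r\le w$.

We now define two random independent sets of $G-L$.
\begin{itemize}
\item Lower the values on each $S_i$ by $o_i$ in total. The result is
admissible on $G'$. Realize it, and replace $*$ by $\{y,z\}$.
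\item By Step 1, realize $1/(d'+1)$ at $y,z$ and $\phi$ elsewhere. This set
misses $Q_i$ with probability $s_i\ge o_i/3$. On a part of that event of
probability $o_i/3$, delete $y$ and $z$ and add a vertex of $S_i$, chosen in
proportion to the amounts lowered above.
\end{itemize}
Use the first with probability $1/4$ and the second with probability $3/4$.
Outside $\{y,z\}$ the marginals equal $\phi$. At $y$ the marginal is at least
\[
\frac w4+\frac34\Big(\frac1{d'(y)+1}-\frac w3\Big)\ge\phi(y),
\]
and likewise at $z$. The two vertices occur together with probability at least
$w/4$. Thin them down to $\phi$, sparing a common event of the stated
probability.

\textbf{Step 3: Twins.}
\emph{The following configuration does not occur. A non-empty set $L$ consists
of vertices with the same closed neighborhood $W$, where $|W|=n+1$, and
$y,z\in W$ are non-adjacent. All degrees in $W\setminus\{y\}$ are at least $n$,
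and $d(y)\ge n-O(1)$. All but $O(1)$ vertices of $W\setminus L$ have degree at
least $n+1$. Finally, either (a) $y$ and $z$ have at least $n-O(1)$ common
neighbors, or (b) $d(y)+d(z)-2|L|\ge n$.}

Put $\mu=\phi(W)-1$, $u=1-|L|/n$ and $\theta_y=\min\{1,n/d(y)\}$, and define
$\theta_z$ likewise. Summing $\phi$ over $W$ gives
\begin{equation}\label{eqn:mu}
0<n\mu\le\theta_y+\theta_z-1-u-\eps+o(1).
\end{equation}
Thus $\mu<\min\{\phi(y),\phi(z)\}$, and
$|L|/d(y)\ge(1-u)\theta_y\ge\theta_y-u\ge\eps-o(1)$. The same holds for $z$, so
Step 2 applies.

Let $b=1/\theta_y+1/\theta_z-2$, so that $0\le b=O(1)$. Convexity of
$s\mapsto1/(1+s)$ gives $\theta_y+\theta_z-1\le1/(1+b)$. Put $\rho=b+u$ in case
(a), and $\rho=b+2u\ge1$ in case (b). In both cases $r\le\rho n+O(1)$, and
\[
\frac1{1+b}-\frac1{1+\rho}=\frac{\rho-b}{(1+b)(1+\rho)}\le u .
\]
So \eqref{eqn:mu} yields
\[
(r+1)\mu\le\frac{\rho}{1+\rho}-\eps\rho+o(1)
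\le(1-\sqrt\eps)^2+o(1)<\frac14 .
\]
By Step 2, some realization on $G-L$ contains both $y$ and $z$ with probability
at least $\mu$. It meets $W$ with probability at most
$\phi(W\setminus L)-\mu=1-\phi(L)$. It therefore extends to $L$, a
contradiction.

\textbf{Step 4: A clique of minimum degree.}
Call a vertex \emph{low} if its degree is $D$. For low $v$,
\[
0<\mu_v=\frac{1-\eps}{D+\eps}
-\sum_{y\in N(v)}\frac{d(y)-D}{(D+\eps)(d(y)+\eps)} .
\]
Keeping one term of the sum gives $\mu_v\le\phi(y)-\eps\phi(v)$. So every
$y\in N(v)$ has $\phi(y)>\mu_v$ and $d(y)=O(D)$. The full sum then shows that
$\sum_{y\in N(v)}(d(y)-D)=O(D)$, and that $v$ has at least $D/4$ low neighbors.

From now on, $L$ is a largest clique of low vertices. Let $X$ be the set of
vertices outside $L$ adjacent to some but not all of $L$, and let
$j(y)=|N(y)\cap L|$. All vertices of $L$ have the same number $\ell$ of
neighbors in $X$. Their low neighbors lie in $L\cup X$, so $|L|+\ell\ge D/4$.

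Let $J$ realize $\phi$ on $G-L$, and let $F$ be the event that every vertex of
$L$ has a neighbor in $J$. Each $v\in L$ has no neighbor in $J$ with
probability at least $1-(D+1-|L|)\phi(v)\ge(|L|-1)\phi(v)$. So Hall's condition
for extending $J$ holds for all proper subsets of $L$. It must then fail for
$L$ itself:
\begin{equation}\label{eqn:hall}
\Pr(F)>1-\phi(L).
\end{equation}
Equivalently, for each $v\in L$, the non-negative variable
$\beta_v:=|J\cap N(v)|-\1_F$ has $\E\beta_v<\mu_v$.

Suppose that $\ell=0$. Then $L$ consists of twins. Take non-adjacent $y,z$ in
their closed neighborhood. By Step 3(b), $d(y)+d(z)-2|L|\le D-1$. So a
realization on $G-L-y-z$ avoids $N(y)\cup N(z)$ with probability at least
$1/(D+\eps)$. Adding $y$ and $z$ on nested parts of this event gives
$\E\beta_v\ge\min\{\phi(y),\phi(z)\}>\mu_v$, a contradiction. Thus $\ell\ge1$.

\textbf{Step 5: Bounding $\ell$.}
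We claim that if $\phi'\ge\phi$ is realizable on $G-L$, then for each $v\in L$,
\begin{equation}\label{eqn:reserve}
\sum_{y\in X\setminus N(v)}\big(\phi'(y)-\phi(y)\big)<\mu_v
\le\frac{1-\eps}{D+\eps}.
\end{equation}
We may assume $\phi'=\phi$ outside $X$. Among the couplings $J\subseteq J'$ of
realizations of $\phi$ and $\phi'$, choose one that minimizes $\Pr(F)$. Each
$y\in X$ has a neighbor $v'\in L$, and $\phi(y)>\E\beta_{v'}$. So with positive
probability $y\in J$ and $\beta_{v'}=0$. In such an outcome, deleting $y$ from
$J$ destroys $F$.

Now take an outcome of positive probability with $J\ne J'$. On a small
probability $t$ of it, replace $J$ by $J'$. Restore the marginals by deleting
each $y\in J'\setminus J$ on a separate probability $t$, as just described.
This changes $\Pr(F)$ by $t(\1_F(J')-\1_F(J)-|J'\setminus J|)$. By minimality,
$J'\setminus J$ is a single vertex $y$, and $F$ holds for $J'$ but not for $J$.
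If $y\notin N(v)$, then $\beta_v\ge1$ in this outcome. Taking expectations
proves \eqref{eqn:reserve}.

A vertex $y\in X$ can be added to a realization of $\phi$ on $G-L$ with
probability at least $(D-1-d'(y)+\eps)/(D+\eps)$. Non-adjacent vertices can be
added simultaneously. So \eqref{eqn:reserve} has two consequences. First,
$d'(y)\ge D-1$, that is, $j(y)\le d(y)-D+1$. Second, since $3\eps>1-\eps$, no
set $X\setminus N(v)$ with $v\in L$ contains three independent low vertices.

The first consequence and Step 4 give $\sum_{y\in X\cap N(v)}j(y)=O(D)$. The
renormalized vector of Step 1 exceeds $\phi$ at $y\in X$ by at least a positive
constant times $j(y)/D^2$. So \eqref{eqn:reserve} also gives
$\sum_{y\in X\setminus N(v)}j(y)=O(D)$. Hence
\[
\ell|L|=\sum_{y\in X}j(y)=O(D).
\]
If $|L|<D/8$, then $\ell\ge D/8$ and $|L|=O(1)$. The set $X$ then has at least
$D/8$ low vertices, and some $v\in L$ misses at least $D/(8|L|)$ of them. These
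contain no independent triple and no clique larger than $L$, which contradicts
Ramsey's theorem. Therefore $|L|\ge D/8$ and $\ell=O(1)$.

\textbf{Step 6: Adding edges.}
For $y\in X$, choose $v'\in L\setminus N(y)$ and put $Y=N(v')\cap X$. Form
$G_y$ from $G-L$ by joining $y$ to all of $Y$. Only $y$ can have a larger
degree than in $G$. If it does, lower its value to the new bound $1/h$. This
costs $O(D^{-2})$, and costs nothing if $j(y)\ge\ell$.

We check that the resulting vector is admissible on $G_y$. An overloaded clique
has the form $Q\cup\{y\}$, where $Q$ is a clique of $G$ of size $n\ge D$.
Suppose that some vertices of $Q\setminus Y$ have degree $n$ in $G$. Their
closed neighborhood is $W=Q\cup\{y\}$. Since $W$ is not a clique of $G$, some
$z\in Q\cap Y$ is not adjacent to $y$. As $|Y|=O(1)$, this is excluded by
Step 3(a). So all degrees in $Q\setminus Y$ exceed $n$, and the clique has mass
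at most
\[
\frac{n-\ell}{n+1+\eps}+\frac{\ell+1}{n}=\frac{n+1}{n+1+\eps}+O(n^{-2})<1 .
\]

Let $J_y$ realize this vector, and take $v\in L\cap N(y)$. If $F$ holds, then
$J_y$ contains a vertex of $N(v)\setminus\{y\}$. This is clear if
$y\notin J_y$. If $y\in J_y$, then $J_y$ misses $Y$, so the neighbor of $v'$ in
$J_y$ is adjacent to all of $L$. Hence, for $J_y$,
\[
\Pr(F)\le\frac{D-|L|}{D+\eps}=1-\phi(L)-\frac{\eps}{D+\eps}.
\]
By \eqref{eqn:hall}, it follows that $j(y)<\ell$ for all $y\in X$. So
$|X|\ge|L|\ge D/8$.

By Step 1, some $J_0$ on $G-L$ has marginals $1/d$ on $X$ and $\phi$ elsewhere.
For $J_0$, the union bound over $N(v)$ gives
\[
\Pr(F)\le1-\phi(L)+\frac{1-\eps}{D+\eps}+O(D^{-2}).
\]
Use $J_0$ with probability $1/4$, and otherwise use $J_y$ for a uniformly
random $y\in X$. Each vertex of $X$ loses $O(D^{-3})$ and gains at least a
positive constant times $D^{-2}$. So all marginals are at least $\phi$. Since
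$\frac14(1-\eps)<\frac34\eps$, the mixture has $\Pr(F)<1-\phi(L)$. Thinning
preserves this inequality, which contradicts \eqref{eqn:hall}. \qed

\section{Proof of Proposition~\ref{prop:counter} (A New Obstruction)}
\label{app:counter}

Fix a rational $\eta$ with $\max\{\eps,1/6\}<\eta<2/9$, and let $D$ be large.
Take disjoint cliques $K_1,K_2,K_3$ of size $D$, pick $z_i\in K_i$, and make
$z_1z_2z_3$ a triangle. Add a vertex $y$ adjacent to all vertices of the sets
$K_i':=K_i\setminus\{z_i\}$. The minimum degree and the clique number both
equal $D$. So $\phi=1/(d+\eta)$ is clique-feasible, and
\[
\phi(K_i)=1-\frac\eta D+O(D^{-2}),\qquad\phi(y)=\frac1{3D}+O(D^{-2}).
\]
An independent set that contains $y$ has at most one other vertex. So every
realizable $p$ satisfies $\sum_ip(K_i)+2p(y)\le3$. Since $\eta<2/9$, the vector
$\phi$ violates this inequality.

It remains to check that $\phi(S)\le\alpha(G[S])$ when $\alpha(G[S])\ge2$. If
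$\alpha(G[S])\ge3$, then $\phi(S)\le\phi(V)<3$, because $\eta>1/9$. If
$\alpha(G[S])=2$, then $S$ misses some $K_i'$, say $K_3'$. If $z_3\in S$, then
$S$ also misses $K_1'$ or $K_2'$, so $\phi(S)\le1+O(1/D)$. Otherwise
$\phi(S)\le\phi(K_1)+\phi(K_2)+\phi(y)<2$, because $\eta>1/6$.

In particular, every blowup of $C_{2j+1}$ in this graph has mass at most $j$.
Every wheel on six vertices has mass $O(1/D)$. So none of the conjectured
obstructions is present. \qed

\end{document}
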